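# Rounds of adaptivity in structure learning of antiferromagnetic Ising models

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph of a bounded-degree Ising model on $p$ nodes can be learned in time $\widetilde O(p^2)$, by algorithms that repeatedly choose new statistics in light of earlier ones. We show that this adaptivity is necessary. For antiferromagnetic models of maximum degree $d$ with a single edge weight, a statistical query algorithm that uses $r$ rounds needs $p^{\Omega(d/r^2)}$ queries. The bound is unconditional, allows arbitrary query functions, and holds at a small inverse-polynomial tolerance. Thus for any fixed number of rounds, pairwise models exhibit the $p^{\Omega(d)}$ barrier that Bresler, Gamarnik, and Shah proved for interactions of order $d$.

For one round and large fields, we show that the exponent in their trade-off between repulsion and complexity is optimal up to a constant factor. We also give an algorithm whose number of rounds is quadratic in the width of the model. At a fixed large interaction strength, the number of rounds needed for efficient learning is therefore between $\widetilde\Omega(\sqrt d)$ and $O(d^2)$.

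## 1 Introduction

Structure learning is the task of finding the graph that underlies a high-dimensional distribution. Most algorithms for it see the data only through averages of functions. Some fix these functions in advance, while others go back to the data many times. We ask how often it is necessary to go back.

We work with the models of Bresler, Gamarnik, and Shah [1]. Let $\mathcal M(d,\beta,h)$ be the set of laws $\mathsf P(\sigma)\propto e^{H(\sigma)}$ on $\{0,1\}^p$ with

$$H(\sigma)=-\beta\sum_{\{u,v\}\in E(G)}\sigma_u\sigma_v+\sum_v h_v\sigma_v, \tag{1.1}$$

where $G$ has maximum degree at most $d$ and $|h_v|\le h$. We call $\gamma=h+d\beta$ the width.

An *$r$-round algorithm with tolerance $\tau$* uses the statistical query oracle of Kearns [2]. In each round it submits a batch of functions $f:\{0,1\}^p\to[-1,1]$ and receives each $\mathsf Ef$ up to error $\tau$. It knows $d,\beta,h$, may be randomized, and has unlimited computation. It must output $G$ with probability at least $2/3$, whichever valid answers it receives.

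The parameters $d,\beta,h,r$ are fixed and $p$ is large. In the theorems below, $c>0$ and $C_0$ are absolute constants, which we have not optimized.

### 1.1 Learning in one round

Exhaustive search [3] is a one-round algorithm with $p^{O(d)}$ queries. The algorithm WeakRepelling of [1] also uses one round. It makes $O(p^{2+\alpha})$ queries when $\beta\ge(d+2-\alpha)(h+\ln2)$, so stronger repulsion lowers the exponent. In both cases the tolerance is independent of $p$.

**Question 1:** Must the exponent of a one-round algorithm grow as the repulsion weakens?

For $h\ge d$ and $\beta\le dh$, the exponent of WeakRepelling is $d-\beta/h+O(1)$. In Section 2 we show that this is the right order.

**Theorem 1.1.** *Suppose $\beta\ge h\ge d$ and $d-\beta/h\ge C_0$. A one-round algorithm for $\mathcal M(d,\beta,h)$ with tolerance $p^{-c}$ needs at least $p^{c(d-\beta/h)}$ queries.*

### 1.2 Learning in several rounds

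Soon after [1], Bresler [4] learned all bounded-degree Ising models in time $\widetilde O(p^2)$. Vuffray et al. [5] and Klivans and Meka [6] improved the sample complexity. These results suggest that the $p^{\Omega(d)}$ lower bound of [1], which comes from noisy parities, is special to high-order interactions. However, the fast algorithms are sequential, with iteration bounds exponential in $\gamma$.

**Question 2:** Can a fixed number of rounds make the exponent independent of $d$?

Our main result, proved in Section 3, says that it cannot.

**Theorem 1.2.** *Suppose $\beta\ge C_0$, $h\ge d\beta$, and*

$$k:=\frac{d}{r^2\,(1+\beta^{-1}\ln d)}\ge C_0 .$$

*An $r$-round algorithm for $\mathcal M(d,\beta,h)$ with tolerance $p^{-c}$ needs at least $p^{ck}$ queries.*

For $\beta\ge\ln d$ this is $p^{\Omega(d/r^2)}$. Fields of order $d\beta$ are the usual scale, since a $d$-regular model with zero field in the $\pm1$ parametrization has $h_v=d\beta/2$.

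In the other direction, exponentially many rounds are not needed.

**Theorem 1.3.** *For $\beta\ge1$ there is an algorithm for $\mathcal M(d,\beta,h)$ with $O(\gamma^2)$ rounds, $O(p^3)$ queries per round, and tolerance $e^{-O(\gamma)}$.*

Fix $\beta\ge C_0$ and let $h=d\beta$. The least number of rounds in which $p^{10}$ queries of constant tolerance suffice is then $\Omega(\sqrt{d/\log d})$ and $O(d^2)$. We do not determine the exact power of $d$.

The closest work is that of Jayakumar et al. [7]. They learn Ising models from a fixed table of approximate moments of order $O(\gamma)$, and they ask for lower bounds. Theorem 1.2 shows that their table size $p^{O(\gamma)}$ is optimal up to a factor $\log\gamma$ in the exponent. This remains so if moments are replaced by arbitrary statistics, and one round by any fixed number of rounds.

Earlier hardness results concern computing parameters from sufficient statistics [8, 9], or statistical queries to corrupted data [10]. We know of no earlier lower bound on rounds for Ising models.

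Some restriction on the tolerance is unavoidable. Two models with different graphs have symmetrized Kullback–Leibler divergence bounded away from zero. That divergence is at most $O(p)$ times the largest difference between their first or second moments. So with tolerance $o(1/p)$ and unlimited computation, one round of $O(p^2)$ queries suffices. For the same reason our bounds do not extend to the unbiased oracle used in [1], whose answers can be averaged to high accuracy.

### 1.3 Hidden edges

Our hard instances have edges in $r+1$ levels. Those of level $t+1$ are concealed by a high-order dependence among the neighbors of level $t$. An algorithm cannot find this dependence until it has located those neighbors, and so it advances one level per round. The dependence is produced by very small fields on a fixed bounded-degree graph, which may be revealed to the algorithm.

Several ingredients have precedents.

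- Bento and Montanari [11] imitate an edge by many indirect paths, in a graph of unbounded degree.
- Kasiviswanathan et al. [12] separated adaptive from non-adaptive statistical queries. Dagan and Feldman [13] used moment matching for one-round lower bounds on learning halfspaces.
- We store bits in the phases of bipartite expanders, as in Sly [14].
- We compute with hidden variables as in [15], and hide them in random directions as in [16].
- The upper bound applies the box-constrained Newton method of [17] to the interaction screening loss of [5].

## 2 Hiding an edge for one round

We begin with Theorem 1.1, whose proof introduces the tools in their simplest form. The *odds* of a spin are $\mathsf P(\sigma_v=1)/\mathsf P(\sigma_v=0)$.

### 2.1 Controlled models

Let $\kappa=\min\{\beta,h\}$, and let $g\in[\kappa/7,\beta]$ be a parameter, to be fixed by Lemma 4.3.

In a *controlled model* on a graph $T$, each node $v$ has a spin $\sigma_v\in\{0,1\}$ and $m_v$ *control bits* with values in $\{-1,+1\}$. Write $\xi$ for the vector of control bits, and $k_v(\xi)$ for the number of those at $v$ that equal $+1$. The law is

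$$\mathsf P(\xi,\sigma)\propto w(\xi)\exp\Big\{H(\sigma)-g\sum_v\sigma_vk_v(\xi)\Big\}. \tag{2.1}$$

Here $H$ has the form (1.1), and the *prior* $w$ is an arbitrary positive function. The model *fits* if $\deg(v)+m_v\le d$ and $-h\le h_v\le h-m_v$ for all $v$. The variables of a set of nodes are their spins and control bits.

For a single node, the odds are a weighted average of $e^{h_v-gk_v(\xi)}$. By choosing $w$ we can obtain any log-odds in

$$[\,h_v-gm_v+1,\;h_v-1\,], \tag{2.2}$$

with all probabilities bounded below independently of $g$.

**Definition 2.1.** An *$(r,K)$-hierarchy* is a graph $T$ with successively coarser partitions of its nodes, of levels $0,\dots,r+1$. Level 0 consists of single nodes and level $r+1$ has one part. Some edge joins two different parts of level $r$.

For every $g\in[\kappa/7,\beta]$ there must be laws $P^{(1)},\dots,P^{(r+1)}$ on the variables of $T$, with all probabilities bounded below independently of $g$, such that:

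1. $P^{(r+1)}$ is a controlled model on $T$ that fits;
2. the parts of level $t$ are independent under $P^{(t)}$;
3. for $1\le t\le r$, any $K$ parts of level $t-1$ have the same joint law under $P^{(t+1)}$ and $P^{(t)}$.

The next proposition, proved in Section 4, turns a hierarchy into a lower bound for ordinary models.

**Proposition 2.2.** *Suppose $\kappa\ge C_0$, $d\ge6$, $K\ge8$, and an $(r,K)$-hierarchy exists. Put $c_0=1/6000$. Then an $r$-round algorithm for $\mathcal M(d,\beta,h)$ with tolerance $p^{-c_0}$ needs at least $p^{c_0K}$ queries.*

### 2.2 Concealed families

Consider controlled models $P^R$ on a rooted graph, all with the same fields, such that the root has odds $R$ under $P^R$. We call this family *concealed* for a partition if, given the root spin, the joint law of any $K$ parts does not depend on $R$. To an observer of $K$ parts, changing $R$ looks exactly like changing the field at the root.

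We build such families by *joining*. Take rooted graphs $T_0,\dots,T_m$ with root spins $\sigma_0,\dots,\sigma_m$. Suppose $T_j$ carries controlled models $Q_j^{s_j}$, indexed by a label $s_j$, with common fields and root odds $R_j(s_j)$. Connect root 0 to the other roots and add $h'$ to its field. Any law proportional to

$$\exp\Big\{\sigma_0\Big(h'-\beta\sum_{j\ge1}\sigma_j\Big)\Big\}\sum_s a(s)\bigotimes_{j=0}^m Q_j^{s_j},\qquad a(s)>0,$$

is a controlled model on the new graph. Regard $s$ as an auxiliary random variable and put $\varphi(R)=(1+e^{-\beta}R)/(1+R)$. Direct summation gives three facts.

**(J1)** Given $s$, the odds of $\sigma_0$ are $\Theta(s)=e^{h'}R_0(s_0)\prod_{j\ge1}\varphi(R_j(s_j))$.

**(J2)** Given $s$ and $\sigma_0$, the pieces are independent, and the law of piece $j$ depends only on $(s_j,\sigma_0)$. For $j\ge1$ its root has odds $R_j(s_j)e^{-\beta\sigma_0}$. Given also the other root spins, piece $j$ has law $Q_j^{s_j}(\cdot\mid\sigma_j)$.

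**(J3)** For any positive function $\omega$, we can choose $a$ so that $\mathsf P(s,\sigma_0)\propto\omega(s)\Theta(s)^{\sigma_0}$.

The function $\omega$ will come from matching moments. For signed measures on $\{0,1\}^m$ with $m\le d$, write $\nu\approx\nu'$ if their marginals on every $K$ coordinates agree. Let $\mathcal B(z)$ be the Hamming ball of radius $K$ about $z$, and put $\Gamma=d^{2K}$.

Identify vectors with subsets. For $I\in\mathcal B(0)$ define

$$\Pi_0\nu(I)=\sum_{J\supseteq I,\ |J|\le K}(-1)^{|J\setminus I|}\,\nu\{z:z\supseteq J\}. \tag{2.3}$$

Möbius inversion gives $\Pi_0\nu\approx\nu$, and the $\ell_1$ operator norm of $\Pi_0$ is at most $(1+2m)^K\le\Gamma$. Flipping coordinates gives such a map $\Pi_z$ for each ball $\mathcal B(z)$. Each ball has at most $\Gamma$ points.

**Lemma 2.3.** *Let $\nu,\nu'$ be measures of mass at most one on $\mathcal B(z),\mathcal B(z')$, giving mass at least $\delta$ to each point of their balls. Let $\rho$ be a positive function on $\{0,1\}^m$ with $\rho\le\delta/(4\Gamma)$ on $\mathcal B(z)$ and $\rho\ge4\Gamma/\delta$ on $\mathcal B(z')$. Then there is a strictly positive measure $\omega$ on $\{0,1\}^m$ with $\omega\approx\nu$ and $\rho\omega\approx\nu'$.*

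*Proof.* We seek $\omega=x+y/\rho+\epsilon\mathbf 1$, with $x$ supported on $\mathcal B(z)$ and $y$ on $\mathcal B(z')$. It suffices to solve

$$x+\Pi_z(y/\rho)=\nu-\epsilon\Pi_z\mathbf 1,\qquad y+\Pi_{z'}(\rho x)=\nu'-\epsilon\Pi_{z'}\rho .$$

In the norm $\max\{\|x\|_1,\|y\|_1\}$, the left side is the identity plus an operator of norm at most $\delta/4$. Hence there is a unique solution. At $\epsilon=0$ it lies within $\delta/3$ of $(\nu,\nu')$, so $x$ and $y$ are positive on their balls. They remain positive for small $\epsilon>0$. ∎

### 2.3 Proof of Theorem 1.1

Let $K=\lfloor(d-\beta/h-13)/3\rfloor$ and $m=d-1$. Here $\kappa=h$.

Join a center, with zero field and no control bits, to $m$ leaves. Each leaf has field $h-8$ and eight control bits. By (2.2) we can give a leaf odds $e^{h-9}$ (label 0) or odds 1 (label 1). By (J1), the odds of the center given the labels $z$ are $\Theta(z)=\Theta_0\Lambda^{|z|}$, where

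$$\Lambda=\varphi(1)/\varphi(e^{h-9})\ge e^{h-11}.$$

Apply Lemma 2.3 to the uniform laws on $\mathcal B(0)$ and $\mathcal B(\mathbf 1)$, with $\delta=1/\Gamma$ and $\rho=\Theta/R$. Its hypotheses hold whenever

$$4\Gamma^2\Theta_0\Lambda^K\le R\le\Theta_0\Lambda^{m-K}/(4\Gamma^2). \tag{2.4}$$

By (J2) and (J3), we obtain a family $P^R$ on the star that is concealed for the partition into single nodes.

The ratio of the endpoints in (2.4) is at least $4e^\beta$, because

$$(d-1-2K)(h-11)\ge(d-12-2K)h\ge\beta+(K+1)h\ge\beta+8K\ln d+\ln64 .$$

Let $R$ be the left endpoint. Choose $\lambda\in[1,4e^\beta]$ with $(1+\lambda)(1+1/\lambda)=4e^\beta$. Connect the centers $u,v$ of two stars and set

$$P^{(2)}\propto e^{-\beta\sigma_u\sigma_v}\Big[(1+R)^2\,P^R\otimes P^R+\lambda^{-1}(1+\lambda R)^2\,P^{\lambda R}\otimes P^{\lambda R}\Big].$$

This is a controlled model that fits. The values $00,01,10,11$ of $(\sigma_u,\sigma_v)$ have weights

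$$1+1/\lambda,\qquad 2R,\qquad 2R,\qquad e^{-\beta}(1+\lambda)R^2 .$$

By the choice of $\lambda$, the two centers are independent. Each has odds $R_*=2\lambda R/(1+\lambda)$, which lies in (2.4).

Since the family is concealed, any $K$ nodes have the same law under $P^{(2)}$ as under $P^{(1)}=P^{R_*}\otimes P^{R_*}$. Only the single-node laws depend on $g$, so all probabilities are bounded below uniformly. We have a $(1,K)$-hierarchy, and Proposition 2.2 proves the theorem. ∎

## 3 Learning with several rounds

### 3.1 Proof of Theorem 1.2

To iterate the construction, the edges added at each level must be hidden by the previous concealed family and must also create a new one. Set

$$K=\lfloor k/1000\rfloor,\qquad D=K(\beta+10\ln d),\qquad u_t=(r+2-t)D,\qquad S=\lceil2u_0/\beta\rceil,\qquad q=\frac1{4d}.$$

Then $S\le21(r+2)K(1+\beta^{-1}\ln d)$, and therefore

$$(2r+10)S\le d. \tag{3.1}$$

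Let $T_0$ be a single node with $8S$ control bits. Form $T_{t+1}$ by joining copies $0,1,\dots,2S$ of $T_t$, with the root of copy 0 as the new root. We call these copies the *pieces* of $T_{t+1}$. The *default* spin of root $j$ is 0 for $1\le j\le S$ and 1 for $j>S$.

**Lemma 3.1.** *For $0\le t\le r+1$ there are controlled models $P_t^R$ on $T_t$, for $|\ln R|\le u_t$, that fit, have common fields, and have root odds $R$. For $t\ge1$:*

*(i) the family is concealed for the partition into pieces;*

*(ii) given $\sigma_0$, the spins $\sigma_1,\dots,\sigma_{2S}$ are $K$-wise independent, and each differs from its default with probability $q$.*

*Proof.* Here $g\ge\beta/7$, so $8Sg\ge2u_0+2$. The case $t=0$ follows from (2.2) with field $u_0+1$.

For the step from $t$ to $t+1$, write $u=u_t$. Give each piece a label $s_j\in\{-1,+1\}$, which selects the model of level $t$ with root odds $e^{s_ju}$. The label $-1$ stands for spin 0 and the label $+1$ for spin 1. For $j\ge1$, let $z_j=1$ if $s_j$ stands for the non-default spin, and $z_j=0$ otherwise.

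Choose $h'=-S\ln(\varphi(e^u)\varphi(e^{-u}))$. Then (J1) reads

$$\Theta(s_0,z)=e^{s_0u}\Lambda^{e(z)},\qquad e(z)=\sum_{j>S}z_j-\sum_{j\le S}z_j,\qquad\Lambda=\frac{\varphi(e^{-u})}{\varphi(e^u)} .$$

Since $e^{\beta-u}\le d^{-10}$, we have $\beta-3d^{-10}\le\ln\Lambda\le\beta$ and $0\le h'\le S(\beta+1)$.

We first specify the marginals that the labels should have. Given $\sigma_0=x$, a spin $\sigma_j$ disagrees with its label with probability at most $e^{\beta-u}\le d^{-10}$. So there is $q_{j,x}\in[q/2,2q]$ such that $z_j\sim\mathrm{Bernoulli}(q_{j,x})$ makes $\sigma_j$ non-default with probability exactly $q$. Let

$$U_x=\Pi_0\Big(\bigotimes_j\mathrm{Bernoulli}(q_{j,x})\Big).$$

We have $\sum_jq_{j,x}\le1/2$. By (2.3), each point of $\mathcal B(0)$ therefore has $U_x$-mass at least $(q/2)^K(2-e^{1/2})\ge1/\Gamma$.

Let $z^\pm$ be the points with $e(z^\pm)=\pm S$. Let $F^\pm$ be the uniform measure on $\mathcal B(z^\pm)$ with total mass $1/(2\Gamma^2)$. Our targets for $(s_0,z)$ given $\sigma_0$ are:

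| | $s_0=-1$ | $s_0=+1$ |
|---|---|---|
| $\sigma_0=0$ | $U_0-\Pi_0F^-$ | $F^-$ |
| $\sigma_0=1$ | $F^+$ | $U_1-\Pi_0F^+$ |

Each entry has mass at most one and gives mass at least $\delta=1/(2\Gamma^3)$ to every point of its ball. The sum of row $x$ has the same $K$-wise marginals as $U_x$.

Now fix $R$ with $|\ln R|\le u_{t+1}=u-D$, and put $\rho=\Theta/R$. For $s_0=-1$ we have

$$\ln\rho\le-u+\beta K+(u-D)=-(D-\beta K)\quad\text{on }\mathcal B(0),$$

$$\ln\rho\ge-u+(S-K)\beta-1-(u-D)\ge D-\beta K-1\quad\text{on }\mathcal B(z^+).$$

For $s_0=+1$, symmetrically, $\ln\rho\le-(D-\beta K-1)$ on $\mathcal B(z^-)$ and $\ln\rho\ge D-\beta K$ on $\mathcal B(0)$. Moreover

$$D-\beta K-1=10K\ln d-1\ge\ln(8\Gamma^4)=\ln(4\Gamma/\delta).$$

Thus Lemma 2.3 applies to each column and yields a positive function $\omega(s_0,z)$. Define $P_{t+1}^R$ from $\omega$ by (J3).

Both rows have total mass one, so the root has odds $R$. Given $\sigma_0$, the law of $s_0$ and any $K$ other labels is prescribed by the table, which does not involve $R$. By (J2) this proves (i). The row sums and the choice of $q_{j,x}$ prove (ii).

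Finally, $\deg(v)+m_v\le2S(r+1)+8S\le d$ by (3.1). The fields are nonnegative and satisfy

$$h_v+m_v\le u_0+1+(r+1)S(\beta+1)+8S\le(2r+10)S\beta\le h .$$

So the models fit. ∎

*Proof of Theorem 1.2.* Take $T=T_{r+1}$, with its constituent copies of $T_t$ as the parts of level $t$. Let $R_v=1$ at the root of $T$. Every other node $v$ receives a default spin at exactly one step of the construction. Let $R_v$ be the odds that make it non-default with probability $q$, so that $|\ln R_v|\le D$. Under $P^{(t)}$, let the parts of level $t$ be independent, the part rooted at $v$ having law $P_t^{R_v}$.

To check condition 3 of Definition 2.1, it suffices to work inside one part of level $t+1$. Any $K$ parts of level $t-1$ meet at most $K$ of its pieces. Given the labels and the root spins, these pieces are independent. By (i) at level $t$, the law of the observed parts inside a piece depends only on that piece's root spin.

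The joint law of the observed parts is therefore determined by the law of at most $K$ root spins. By (ii) at level $t+1$, these spins are independent with odds $R_v$, exactly as under $P^{(t)}$.

Finitely many values of $R$ are used, and only the laws of level 0 depend on $g$. So all probabilities are bounded below uniformly, and $T$ is an $(r,K)$-hierarchy. Proposition 2.2 completes the proof. ∎

### 3.2 An algorithm with few rounds

Fix a node $a$ and let $x=(1,(\sigma_j)_{j\ne a})$. The conditional log-odds of $\sigma_a$ are $\langle\theta^*,x\rangle$, where $\|\theta^*\|_1\le\gamma$. The coordinate $\theta_j^*$ is $-\beta$ for a neighbor $j$ and zero for any other node. Define

$$X_\theta=-(\sigma_a-\tfrac12)\langle\theta,x\rangle,\qquad L(\theta)=\mathsf Ee^{X_\theta},\qquad Q_\theta(\Delta)=\mathsf E\big[e^{X_\theta}(X_\Delta+X_\Delta^2)\big].$$

The function $Q_\theta$ is a quadratic in $\Delta$ with $O(p^2)$ coefficients. For $\|\theta\|_1\le\gamma$, each is the expectation of a function bounded by $e^{\gamma/2}$.

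**Algorithm 1: FewRounds** (run for all nodes $a$ in parallel)

1. Let $\theta=0$.
2. Repeat $O(\gamma^2)$ times:
   - Query the coefficients of $Q_\theta$, obtaining $\widehat Q$.
   - Minimize $\widehat Q(\Delta)$ subject to $\|\Delta\|_1\le2$ and $\|\theta+\Delta\|_1\le\gamma$, and replace $\theta$ by $\theta+\Delta$.
3. Output the edges $\{a,j\}$ with $\theta_j<-\beta/2$.

*Proof of Theorem 1.3.* For $|y|\le1$ we have $y+y^2/3\le e^y-1\le y+y^2$. Hence, for $\|\Delta\|_1\le2$,

$$3Q_\theta(\Delta/3)\le L(\theta+\Delta)-L(\theta)\le Q_\theta(\Delta).$$

Write $\mathcal E=L(\theta)-L(\theta^*)$ and take $\Delta=(\theta^*-\theta)/\gamma$. The step $\Delta/3$ is feasible, and convexity of $L$ gives $Q_\theta(\Delta/3)\le-\mathcal E/(3\gamma)$.

On the feasible set, $|\widehat Q-Q_\theta|=O(e^{\gamma/2}\tau)$. Each round therefore replaces $\mathcal E$ by at most $(1-\frac1{3\gamma})\mathcal E+O(e^{\gamma/2}\tau)$. Initially $\mathcal E\le1$, so after $t$ rounds

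$$\mathcal E\le e^{-t/(3\gamma)}+O(\gamma e^{\gamma/2}\tau).$$

Weighting by $e^{X_{\theta^*}}$ makes $\sigma_a$ uniform given $x$. Consequently, for every node $j\ne a$,

$$\mathcal E=\mathsf E\big[e^{X_{\theta^*}}(\cosh X_{\theta-\theta^*}-1)\big]\ge\frac{e^{-\gamma/2}}8\,\mathsf E\langle\theta-\theta^*,x\rangle^2\ge\frac{e^{-3\gamma/2}}{32}(\theta_j-\theta_j^*)^2 .$$

The last step uses that $\sigma_j$ has variance at least $e^{-\gamma}/4$ given the other spins. Suitable $t=O(\gamma^2)$ and $\tau=e^{-O(\gamma)}$ now give $|\theta_j-\theta_j^*|<\beta/2$ for all $j$. ∎

## 4 Statistical queries and proof of Proposition 2.2

From here on, implicit constants may depend on the hierarchy and on $d,\beta,h$, but exponents are absolute. We write $\mu f$ for the expectation of $f$ under $\mu$. For a polynomial $W$, let $\|W\|$ be the sum of the absolute values of its coefficients.

### 4.1 Shuffled copies

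Let $P,P'$ be strictly positive laws on a finite set of bits divided into parts. Take $n$ labeled copies of each part. Assemble them into $n$ complete groups using an independent uniform permutation for each part, and call this grouping $\pi$. Under $\mu_\pi$ the groups are independent with law $P$, and under $\mu'_\pi$ they are independent with law $P'$.

**Lemma 4.1.** *If $P$ and $P'$ agree on every $K$ parts, then for every fixed $f$ with $|f|\le1$,*

$$\mathsf E_\pi|\mu_\pi f-\mu'_\pi f|=O(n^{(1-K)/2}).$$

*The constant depends only on $K$, the number of bits, and the smallest probability.*

*Proof.* Replace $P$ by $P'$ one group at a time, and consider the step that changes group $i$.

For some $\epsilon>0$, both $P$ and $P'$ dominate $\epsilon$ times the uniform law. Write the law of every other group as a mixture with a uniform component of weight $\epsilon$. Let $A$ be the set of groups that choose this component. It is independent of $\pi$, and $|A|\ge\epsilon n/2$ except with exponentially small probability. By the triangle inequality, it suffices to bound the expected absolute difference for each fixed $A$ of this size.

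Condition on the positions of the groups outside $A\cup\{i\}$ and integrate out their variables. This leaves a fixed function $f'$ with $|f'|\le1$. The remaining variables are uniform outside group $i$. Each part of group $i$ occupies an independent uniform position among $|A|+1$ possibilities.

For a set $J$ of bits of a group, let $\chi_J$ be its parity and $\pi_i(J)$ its position in group $i$. The difference of expectations is

$$\sum_J(P\chi_J-P'\chi_J)\,\widehat{f'}(\pi_i(J)).$$

Only sets $J$ meeting more than $K$ parts contribute. For such a set, $\pi_i(J)$ is uniform over at least $(|A|+1)^{K+1}$ distinct sets. Parseval's identity gives $\mathsf E|\widehat{f'}(\pi_i(J))|\le(|A|+1)^{-(K+1)/2}$. Sum over $J$ and over the $n$ steps. ∎

Now let $T$ be the given hierarchy. On the node set $V(T)\times[n]$, choose independent uniform permutations $\pi_v$ and place the $i$th copy of $T$ on $\{(v,\pi_v(i))\}_v$. Control bits stay with their nodes. Let $\mu^{(t)}_\pi$ be the law under which the copies are independent with law $P^{(t)}$.

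### 4.2 From controlled models to Ising models

Two lemmas convert $\mu_\pi^{(r+1)}$ into a member of $\mathcal M(d,\beta,h)$. Both are proved in the Supplementary Material. We now also allow *free* control bits, which belong to no node and appear only in the prior.

The first lemma lowers the order of the prior to three, using extra bits that look uniform to a query.

**Lemma 4.2.** *Let $n$ be large. One can add $O(n^{31})$ free bits so that the following holds. For every $\pi$, and every sign vector $\varsigma$ indexed by the free bits, there is a controlled model $\mu_{\pi,\varsigma}$ with the graph and fields of $\mu^{(r+1)}_\pi$ and with prior $e^W$, where $\deg W\le3$ and $\|W\|\le n^{32}$. For fixed $\pi$, fixed $|f|\le1$, and uniform $\varsigma$,*

$$\mathsf P_\varsigma\Big(\big|\mu_{\pi,\varsigma}f-(\mu_\pi^{(r+1)}\otimes\mathrm{Unif})f\big|>\frac1{3n}\Big)\le2^{-n}.$$

The second lemma realizes every such prior on one bounded-degree graph.

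**Lemma 4.3.** *Let $\kappa\ge C_0$, $d\ge6$, and let $B$ be a large integer. Fix at most $B$ nodes and at most $B$ control bits, each free or assigned to one node. There exist $g\in[\kappa/7,\beta]$ and a Markov kernel $\mathcal K$, from these variables to at most $B^{40}$ spins, with the following property.*

*Let $\mu$ be any controlled model on these variables, with this $g$, that fits and has prior $e^W$ with $\deg W\le3$ and $\|W\|\le B$. Then $\mu\mathcal K$ is within total variation distance $6/B$ of a model in $\mathcal M(d,\beta,h)$ whose graph, restricted to the given nodes, is the graph of $\mu$.*

The kernel does not depend on $W$ or on the graph of $\mu$.

### 4.3 Proof of Proposition 2.2

Take $n=\lfloor p^{1/1280}\rfloor$ and $B=n^{32}$, and obtain $g$ and $\mathcal K$ from Lemma 4.3. Choose $\pi$ and $\varsigma$ uniformly. The hard instance is the Ising model that approximates $\mu_{\pi,\varsigma}\mathcal K$, padded to $p$ nodes with isolated nodes of zero field. We include the padding in $\mathcal K$.

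For a query $f$, let $\bar f$ be $\mathcal Kf$ averaged over uniform free bits. Consider a *reference run*, in which every query $f$ of round $t$ is answered by $\mu^{(t)}_\pi\bar f$.

Let $\mathcal P_t$ be the unlabeled partition of $V(T)\times[n]$ into copies of parts of level $t$. It determines the partitions of lower level. By condition 2 of Definition 2.1, it also determines $\mu_\pi^{(t)}$. Thus the queries of round $t$ depend only on $\mathcal P_{t-1}$ and the algorithm's coins.

Condition on these. The vector $\varsigma$ is still uniform, and the parts of level $t-1$ are grouped uniformly, as in Lemma 4.1. Any $K$ of these parts lie in at most $K$ parts of each higher level. Repeated use of condition 3 shows that $P^{(r+1)}$ and $P^{(t)}$ agree on them. Lemma 4.1 and Markov's inequality give

$$\mathsf P\Big(|\mu_\pi^{(r+1)}\bar f-\mu_\pi^{(t)}\bar f|>\frac1{3n}\Big)=O(n^{(3-K)/2}).$$

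Combine this with Lemma 4.2, applied to $\mathcal Kf$, and with Lemma 4.3. Except with probability $O(n^{(3-K)/2})$, the reference answer is within $\frac2{3n}+\frac{12}B\le\frac1n$ of the true expectation.

Suppose the algorithm makes at most $n^{K/4}$ queries. Since $K\ge8$, all reference answers are valid with probability $1-o(1)$. Let the oracle give the reference answer when it is valid and the exact answer otherwise. The actual run then equals the reference run with probability $1-o(1)$.

The output of the reference run depends only on $\mathcal P_r$ and the coins. Some edge of $T$ joins different parts of level $r$. Given $\mathcal P_r$, its copies form a uniform perfect matching between two sets of $n$ nodes. So the algorithm succeeds with average probability at most $1/n!+o(1)$, and it fails on some instance.

Finally, $1/n\le p^{-c_0}$ and $n^{K/4}\ge p^{c_0K}$ for large $p$. ∎

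## Supplementary material

The *tilt* of a probability measure $\nu$ by $F$ is the law proportional to $e^F\nu$. Both proofs use the following estimate.

**Fact A.** *Suppose $|F|,|F'|\le A$ and $\nu(|F-F'|>\epsilon)\le\epsilon e^{-2A}$, where $\epsilon\le1$. Then the tilts by $F$ and $F'$ are within total variation distance $3\epsilon$.*

Indeed, $Z'=\nu(e^{F'})\ge e^{-A}$, so $\nu|e^F-e^{F'}|\le2\epsilon Z'+\epsilon e^{-A}\le3\epsilon Z'$. The distance is at most $\nu|e^F-e^{F'}|/Z'$.

### Proof of Lemma 4.2

**Pools.** Put $\rho=n^{-2}$ and $N=n^{30}$. A *pool* consists of $N$ free bits $\eta_j$, with their signs $\varsigma_j$. Write $\Sigma=\sum_j\varsigma_j\eta_j$ and give the pool the Curie–Weiss law, proportional to

$$\exp\Big\{\frac{\rho\,\Sigma^2}{2N\tanh\rho}\Big\}. \tag{A.1}$$

By Gaussian integration, this law can be generated in two steps. First draw a real number $\phi$ with density proportional to $e^{-NI(\phi)}$, where

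$$I(\phi)=\frac{\phi^2\tanh\rho}{2\rho}-\ln\cosh\phi .$$

Then draw the products $\varsigma_j\eta_j$ independently with mean $\tanh\phi$.

The function $I$ is even, and $I'(\phi)=\phi\big(\frac{\tanh\rho}\rho-\frac{\tanh\phi}\phi\big)$. So $I$ decreases on $[0,\rho]$ and increases afterwards. Taylor expansion gives

$$I(\rho(1\pm n^{-4}))-I(\rho)=\Omega(\rho^4n^{-8})=\Omega(n^{-16}).$$

Also $I''\le1$, so $\int e^{-N(I(\phi)-I(\rho))}d\phi\ge N^{-1/2}$, and $I(\phi)-I(\rho)\ge\phi^2/12$ for $|\phi|\ge4$.

Put $\lambda=\operatorname{sign}\phi$ and $\ell=\Sigma/(\rho N)$. These bounds and Hoeffding's inequality show that, with probability $1-e^{-\Omega(n^{14})}$,

$$|\phi|\le2\rho\qquad\text{and}\qquad|\ell-\lambda|=O(n^{-4}). \tag{A.2}$$

The sign $\lambda$ is uniform and independent of $|\phi|$.

**The prior.** Order the control bits of $T$, and expand the logarithm of the prior of $P^{(r+1)}$ as $\sum_Jc_J\chi_J(\xi)$. The coefficients with $J\ne\varnothing$ are bounded independently of $g$.

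Use one pool for each copy $i\in[n]$ and each nonempty $J$. Let $\xi^i$ be the control bits of copy $i$, and let $J^-=J\setminus\{\max J\}$. With the convention $\lambda_{i,\varnothing}=\ell_{i,\varnothing}=1$, define

$$Y(\xi,\lambda)=\sum_{i=1}^n\sum_{J\ne\varnothing}\Big(c_J\lambda_{i,J}+n\,\lambda_{i,J}\,\lambda_{i,J^-}\,\xi^i_{\max J}\Big).$$

Let $W$ be $Y(\xi,\ell)$ plus the exponents (A.1) of all pools. It has degree at most three in $(\xi,\eta)$, and $\|W\|=O(n^{31})$.

Take as base measure the independent pools together with the model (2.1) on the $n$ copies with constant prior. Its tilt by $Y(\xi,\ell)$ is $\mu_{\pi,\varsigma}$. Since $|\ell|\le n^2$, both $Y(\xi,\ell)$ and $Y(\xi,\lambda)$ are $O(n^6)$. They differ by $O(n^{-2})$ when (A.2) holds in all pools. By Fact A, we may tilt by $Y(\xi,\lambda)$ instead, at a cost of $O(n^{-2})$ in total variation.

For fixed $\xi^i$, the terms with coefficient $n$ are maximized exactly when $\lambda_{i,J}=\chi_J(\xi^i)$ for all $J$. Every other choice loses at least $2n$. Summing over $\lambda$ therefore reproduces the prior of $\mu^{(r+1)}_\pi$ up to normalization and a factor $1+O(ne^{-2n})$. This tilt does not change the laws of the $|\phi|$.

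Thus $\mu_{\pi,\varsigma}$ is within $O(n^{-2})$ of a law of the following form:

- $(\xi,\sigma)$ has law $\mu_\pi^{(r+1)}$;
- each pool has a value $\phi$ with $|\phi|\le2\rho$, and the joint law of these values and $(\xi,\sigma)$ does not depend on $\varsigma$;
- given all these, the bits $\eta_j$ are independent with means $\varsigma_j\tanh\phi$.

**Random signs.** Fix $\xi,\sigma$ and the values $\phi$, and regard $f$ as a function of $\eta$. Its conditional expectation, minus its uniform average, is

$$\Psi(\varsigma)=\sum_{A\ne\varnothing}\widehat f(A)\prod_{j\in A}t_j\varsigma_j,\qquad|t_j|\le2\rho .$$

Bonami's inequality [18] states that $\|\Psi\|_s^2\le\sum_A(s-1)^{|A|}\widehat\Psi(A)^2$ for $s\ge2$. With $s=n$ it gives $\|\Psi\|_n\le2n^{-3/2}$.

By Minkowski's inequality the same bound holds after averaging over $\xi,\sigma,\phi$. The average exceeds $1/(6n)$ in absolute value with probability at most $(12/\sqrt n)^n\le2^{-n}$. Adding the $O(n^{-2})$ error proves the lemma. ∎

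### Proof of Lemma 4.3

Each control bit is stored in a large block. Small gadgets read the blocks without disturbing them, and weak fields on their outputs produce the prior. In this proof $C$ denotes an absolute constant.

**Blocks.** Let $M=2B^{37}$. By [19], for every large even $M$ there is a cubic graph on $M$ nodes whose nontrivial eigenvalues are at most $2.9$ in absolute value. A *block* is its bipartite double cover. It is connected, has edge expansion at least $1/20$, and has an automorphism exchanging its two sides.

Give every node field $\kappa/2$, and let $\nu_0$ be the resulting law. Let $y$ be the fraction of ones on the left side minus the fraction on the right.

Call an edge *bad* if its endpoints have equal spins. Divide each field equally among the three incident edges. A good edge then contributes $\kappa/6$ to $H$, and a bad edge at most zero. There are two configurations with no bad edge, and at most two with any given set of bad edges. Hence

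$$\nu_0(j\text{ bad edges})\le\binom{3M}je^{-\kappa j/6}\le2^{-j}\qquad\text{for }j\ge6eMe^{-\kappa/6}.$$

The left nodes with spin 1 and the right nodes with spin 0 form a set of size $M(1+y)$, whose boundary is the set of bad edges. By expansion, $|y|\ge1-Ce^{-\kappa/6}$ with probability at least $1/2$. So there is a value $y_0\ge1-Ce^{-\kappa/6}\ge1/2$ with $\nu_0(|y|=y_0)\ge1/(2M)$.

Let $\nu$ be the tilt of $\nu_0$ by $-B^8(y^2-y_0^2)^2$. Let $\xi=\operatorname{sign}y$, with ties broken by a fair coin. Under $\nu$ the bit $\xi$ is uniform, and

$$\nu\big(|y-\xi y_0|>B^{-3}\big)\le2Me^{-B^2/4}. \tag{A.3}$$

Averaging over the left side, we find a node $o$, the *port*, with

$$\nu(\sigma_o=0\mid\xi=+1)+\nu(\sigma_o=1\mid\xi=-1)\le Ce^{-\kappa/6}.$$

Put $\psi_\pm=\mathsf E_\nu[e^{-\beta\sigma_o}\mid\xi=\pm1]$ and $g=\ln(\psi_-/\psi_+)$. For $\kappa\ge C_0$ we have $\psi_-\ge1/2$ and $\kappa/7\le g\le\beta$. We use one block for each control bit.

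**Gates.** A *gate* with inputs $u,v$ adds three nodes. Its output is adjacent to $u$ and $v$ and has field $\ln\lambda$. The other two have zero field and form a path of length three from $u$ to $v$.

Write $b=e^{-\beta}$. When $j$ inputs equal one, the new nodes have total weight $Z_j$, where

$$Z_0=(1+\lambda)(3+b),\quad Z_1=(1+\lambda b)(2+b+b^2),\quad Z_2=(1+\lambda b^2)(1+2b+b^3).$$

At $b=0$, the equation $Z_0Z_2=Z_1^2$ has the simple root $\lambda=1/3$. For $\beta\ge C_0$ it has a root near $1/3$, which we use. Add $\ln(Z_0/Z_1)\in[0,1]$ to the field of each input. The total weight is now independent of the inputs, so attaching the gate leaves the law of all earlier nodes unchanged.

The conditional mean of the output is a multi-affine function of the inputs. At $b=0$ it equals $\frac14(1-\sigma_u)(1-\sigma_v)$, so its leading coefficient is bounded away from zero.

**Readers.** A *reader* on $j\le4$ terminals is a chain of $j-1$ gates, each combining the previous output with the next terminal. The first terminal serves as the initial output. The mean of the final output is a multi-affine function $F_j$ of the terminals. Its leading coefficient is a product of those of the gates, and so is bounded away from zero.

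For every sequence $I=(i_1,\dots,i_j)$ of at most four sides of blocks, with repetitions allowed, attach $M'=B^{32}$ readers with terminals in those sides. Choose all terminals uniformly without replacement. This is possible because only $O(B^{36})$ are needed.

Let $x_i$ be the fraction of ones in side $i$, and write $F_I=F_j(x_{i_1},\dots,x_{i_j})$. Let $\bar z_I$ be the average output of the readers of type $I$.

Fix the spins in the blocks. Over the random wiring, the conditional mean of $\bar z_I$ has expectation $F_I+O(1/M)$. Reveal the at most $4M'$ relevant terminals one at a time. A transposition of terminals affects at most two readers, so the martingale differences are at most $2/M'$. Given the wiring, the outputs are independent. The inequalities of Azuma and Hoeffding and a union bound give

$$\mathsf P\Big(\max_I|\bar z_I-F_I|>B^{-11}\Big)\le e^{-\Omega(B^{10})}. \tag{A.4}$$

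By averaging, we may fix one wiring for which (A.4) holds when the blocks are independent with law $\nu_0$. This wiring does not depend on $\mu$.

**The Ising model.** The polynomial

$$V=W(y/y_0)-B^8\sum_i(y_i^2-y_0^2)^2$$

has degree at most four in the fractions $x_i$, and $\|V\|=O(B^9)$. Each $F_I$ is a nonzero multiple of $x_{i_1}\cdots x_{i_j}$ plus terms of lower degree. Eliminating monomials in order of decreasing degree gives

$$V=c_\varnothing+\sum_Ic_IF_I,\qquad\sum_I|c_I|=O(B^9).$$

Add $c_I/M'$ to the field of each output of type $I$. Put the graph of $\mu$ on the given nodes. Join each given node $v$ to the ports of its $m_v$ blocks, and give it field $h_v-m_v\ln\psi_-$.

Since $\mu$ fits and $0\le-\ln\psi_-\le1$, the given nodes obey the bounds on degrees and fields. Every other node has degree at most six and field at most $\kappa/2+3\le h$ in absolute value. So the model is in $\mathcal M(d,\beta,h)$, and it has at most $B^{40}$ nodes.

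**Comparison.** Let $H_0=O(B)$ collect the terms of the Hamiltonian that involve the given nodes. Take as base measure independent blocks with law $\nu_0$, their readers without the added fields, and uniform spins on the given nodes. Our model is its tilt by $H_0+\sum_Ic_I\bar z_I$.

By (A.4) and Fact A, the model is within $3/B$ of the tilt by $H_0+V-c_\varnothing$. The latter is the same as giving the blocks law $\nu$ and tilting by $H_0+W(y/y_0)$. By (A.3) and Fact A, replacing $W(y/y_0)$ by $W(\xi)$ costs at most another $3/B$.

In the resulting law, sum out the readers and then the blocks, keeping the bits $\xi$. A block attached to $v$ contributes a factor proportional to $\psi_\xi^{\sigma_v}$. By the choice of $g$ and of the field at $v$, the marginal law of $(\xi,\sigma)$ is exactly $\mu$.

Given $(\xi,\sigma)$, the blocks are independent. Each has law $\nu$ conditioned on its bit, tilted by $-\beta\sigma_o\sigma_v$ if it is attached to $v$. The readers are then generated by their gates. This conditional law does not involve $W$, nor the graph or fields of $\mu$, and we take it as $\mathcal K$. ∎
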